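# An Exponential Memory–Evaluation Trade-Off for Deterministic Methods for Non-Stationary Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study non-monotone set-valued variational inequalities on the cube $[-1,1]^n$, $n\ge2$. The cost mapping is seen only through pointwise evaluations of a sequence of approximations whose limit values belong to it. Suppose that a deterministic method with fixed rules evaluates each approximation at most $q$ times and keeps $b$ bits between approximations. We prove that it cannot guarantee accuracy $\varepsilon$ in the maximum norm, even in the limit, unless $b+q>(c/\varepsilon)^{n-1}$, where $c>0$ is an absolute constant. If the rules may depend on the step number and error-free data must be handled in $T$ steps, a bound of the same order holds for $b+q+\log T$. For fixed dimension and fixed residual tolerance below $1/2$, this order is exact. In contrast, polynomial memory and one evaluation per step suffice if the limit mapping is single-valued or monotone, or if the method is randomized and the data are fixed in advance.

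**Keywords** Variational inequality · Non-stationarity · Set-valued mappings · Limited memory · Lower bounds · Kakutani fixed points

**Mathematics Subject Classifications (2020)** 90C33 · 47J20 · 65K15 · 68Q17

## 1 Introduction

Let $D\subset\mathbb R^n$ be convex and compact, and let $G$ assign a nonempty set $G(x)\subset\mathbb R^n$ to each $x\in D$. The *generalized variational inequality* (GVI) asks for a point $x^*\in D$ with

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D. \tag{1}$$

The problem is *non-stationary* if, in place of $G$, we receive approximations $G_1,G_2,\dots$ one after another.

Classical methods for such problems assume monotonicity and tie their parameters to the approximation errors. Konnov replaced both requirements by coercivity, first for single-valued mappings [1] and then for set-valued ones [2]. The price is that every approximation gives rise to a non-monotone auxiliary problem, which must be solved with ever higher accuracy. The later method in [3] also has two levels. One would like to drop the inner level, make a few evaluations of each $G_k$, and carry a few vectors to the next step.

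We show that deterministic methods cannot do this, even when $D$ is a known cube. If a method with fixed rules keeps $b$ bits and makes $q$ evaluations per step, then guaranteeing accuracy $\varepsilon$ in the limit requires

$$b+q>(c/\varepsilon)^{n-1}$$

(Theorem 1). On the other hand, $(34/\varepsilon)^{n-1}$ evaluations solve an auxiliary problem from scratch. Thus a method with little memory must, in the worst case, spend comparable work on a single approximation.

Prescribed parameter sequences do not remove the difficulty. For a small fixed $\varepsilon$ and polynomial $b$ and $q$, the number of steps must then be doubly exponential in $n$ (Corollary 1). A version of the bound holds for slowly changing data (Theorem 2). The bounds for $b+q$ and $b+q+\log T$, where $T$ is the number of steps, are attained up to a factor $C^n\log(1/\delta)$, where $\delta$ is the residual tolerance (Theorem 3).

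The hard limit mappings have large values, and their approximations converge in the one-sided sense of [2], not pointwise. This cannot be avoided: for single-valued limits, polynomial memory suffices with $q=1$. The same is true for monotone limits, and for randomized methods with data fixed in advance (Theorem 4). Hence the passage from single-valued to set-valued limits, which hardly changes the convergence theory, changes the memory requirement exponentially.

The closest earlier results concern the number of evaluations for Brouwer fixed points. Hirsch, Papadimitriou and Vavasis [4] proved an exponential lower bound, and Chen and Deng [5] found the order $\varepsilon^{1-n}$ in fixed dimension. These results do not restrict memory, since a grid search needs very little. The Kakutani problem of [6], where the values are given by separation circuits, lies in PPAD and hence needs only polynomial space.

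Our memory model follows the one used in convex optimization [7–9], where polynomial memory always suffices and the issue is speed. Topological obstructions for continuous finite-memory game dynamics are given in [10], and a separation of deterministic and randomized methods in nonsmooth minimization in [11]. We know of no earlier exponential memory bound for GVIs or Kakutani fixed points.

We build vector fields along grid paths as in [4]. The adversary argument and the random obstacles adapt ideas from lower bounds for resolution proofs [12, 13], in particular for the mutilated chessboard [14, 15].

## 2 Preliminary Properties

From now on, $n\ge2$ and $D=[-1,1]^n$. We write $\|\cdot\|$ for the maximum norm, $B(x,\rho)$ for its closed balls, $\|\cdot\|_2$ for the Euclidean norm, and $\operatorname{pr}$ for the Euclidean projection onto $D$. Distances refer to $\|\cdot\|$ unless stated otherwise. The coordinate vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. Constants in $O(\cdot)$ are absolute.

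A *K-mapping* is an upper semicontinuous mapping with nonempty convex compact values. We use the following assumptions.

**(A1)** $G$ and all $G_k$ are K-mappings on $D$ whose values are contained in $[-1,1]^n$.

**(A2)** If $y^k\to y$ and $g^k\in G_k(y^k)$, then all limit points of $\{g^k\}$ belong to $G(y)$.

This is the setting of [2] with exact constraints and zero penalty. The coercivity conditions of [2] hold because $D$ is bounded.

Set $r(x,g)=\|x-\operatorname{pr}(x-g)\|$. The $i$-th coordinate of $x-\operatorname{pr}(x-g)$ is the median of $x_i-1$, $g_i$, $x_i+1$. Hence $r$ is 1-Lipschitz in each argument. We call $x\in D$ an *$(\varepsilon,\delta)$-solution* if

$$\exists g\in\operatorname{conv}G\bigl(D\cap B(x,\varepsilon)\bigr),\quad r(x,g)\le\delta. \tag{2}$$

This is the analogue of Goldstein's stationarity [16]. The requirement is weak, since it holds at every point within distance $\min\{\varepsilon,\delta\}$ of a solution of (1). Still, limit points of $(\varepsilon,\delta)$-solutions as $\varepsilon,\delta\to0$ solve (1).

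An *evaluation* of $G_k$ at $y\in D$ returns an arbitrary element of $G_k(y)$, called the answer. For integers $b,q\ge1$, a *$(b,q)$-method* consists of

(a) a set of at most $2^b$ states, with an initial state $s_0$;

(b) a point $x(s)\in D$ for each state $s$;

(c) for each state, a deterministic procedure that makes at most $q$ adaptively chosen evaluations and returns a new state.

At step $k$, the procedure of $s_{k-1}$ is applied to $G_k$. It returns $s_k$, and the iterate is $x^k=x(s_k)$. Computation and storage within a step are unrestricted. In a *scheduled* method, the objects in (b) and (c) may also depend arbitrarily on $k$.

A method *attains accuracy $(\varepsilon,\delta)$* if, for all data satisfying **(A1)**–**(A2)** and all answers, $x^k$ is an $(\varepsilon,\delta)$-solution for all large $k$.

Our hard limit mappings are simple. Fix $\varepsilon>0$. A *test at* $x\in D$ is a triple $j=(x,i,\sigma)$ with $\sigma=\pm1$ and $\sigma x_i\ge-1/2$. Define

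$$G^j(y)=\{g\in[-1,1]^n\mid \sigma g_i\ge\beta(y)\},\qquad \beta(y)=\frac12-\frac{3}{2\varepsilon}\max\{\|y-x\|-\varepsilon,0\}. \tag{3}$$

A continuous map $F:D\to[-1,1]^n$ *passes* $j$ if it is a selection of $G^j$. This depends only on the values of $F$ on $B(x,2\varepsilon)$.

**Proposition 1** *Let $j$ be a test at $x$. Then $G^j$ is a Lipschitz K-mapping, and any sequence of maps passing $j$ satisfies **(A1)**–**(A2)** with $G=G^j$. For $\delta<1/2$, the point $x$ is not an $(\varepsilon,\delta)$-solution for $G^j$.*

*Proof* The values of $G^j$ are nonempty boxes that depend on $y$ in a Lipschitz way. In particular the graph is closed, which gives **(A2)**. Every $g$ in the convex hull in (2) has $\sigma g_i\ge1/2$. Since $\sigma x_i\ge-1/2$, the median formula gives $r(x,g)\ge1/2$. □

## 3 Construction of Approximations

We construct a finite family of single-valued maps. All solutions for each map lie in one small cell, and this cell can be moved while the map stays unchanged in many prescribed places.

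Let $M=2N+1\ge15$, $\Lambda=\{-N,\dots,N\}^n$ and $o=-Ne_1$. Two nodes of $\Lambda$ are *adjacent* if they differ by some $\pm e_i$. An *obstacle system* $\omega$ is a set of nodes, each with a sign $\pm1$, whose mutual distances are at least 4 and whose distances from $o$ are at least 2.

Given $\omega$, let $\Gamma$ be the set of nodes at distance at least 2 from all obstacles. For $X\subset\Gamma$, let $\partial X$ be the set of nodes of $\Gamma\setminus X$ adjacent to $X$.

**Proposition 2** *We have $|\Gamma|\ge(M/7)^n$ and*

$$|X|\,|\Gamma\setminus X|\le2n\,7^nM^{n+1}|\partial X|\quad\forall X\subset\Gamma. \tag{4}$$

*In particular, $\Gamma$ is connected.*

*Proof* The *shell* $\{u\in\Lambda\mid\|u-w\|=2\}$ of an obstacle $w$ lies in $\Gamma$. It is the union of the connected sets $\{u\in\Lambda\cap B(w,2)\mid u_i=w_i+2\sigma\}$, $\sigma=\pm1$. For each $i$ at least one of them is nonempty, and nonempty ones with different $i$ intersect. Hence the shell is nonempty and connected. Every node is therefore within distance 3 of $\Gamma$, which gives the first bound.

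Form $X'$ by adding to $X$ the set $\Lambda\cap B(w,1)$ for each obstacle $w$ whose shell lies in $X$. Consider an edge of $\Lambda$ leaving $X'$. If both ends are in $\Gamma$, one of them is in $\partial X$. Otherwise the edge joins some $B(w,1)$ to the shell of $w$, and this shell meets both $X$ and $\Gamma\setminus X$. Being connected, the shell meets $\partial X$. In both cases an end of the edge is within distance 3 of $\partial X$. Thus at most $2n7^n|\partial X|$ edges leave $X'$.

Join each node of $X$ to each node of $\Gamma\setminus X$ by the path in $\Lambda$ that corrects the coordinates in their natural order. Each such path leaves $X'$. An edge of the path determines $n-1$ of the $2n$ coordinates of its two end points, so an edge lies on at most $M^{n+1}$ paths. This proves (4). □

A *configuration with end $a\in\Gamma$* is a bijection $\pi:\Gamma\setminus\{a\}\to\Gamma\setminus\{o\}$ such that $\pi(u)$ is equal or adjacent to $u$ for all $u$. It consists of a path from $o$ to $a$, disjoint cycles, and fixed points.

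For a map $\alpha$ defined on a subset of $\Gamma$, let $X(\alpha)$ be the set of ends of the configurations that extend $\alpha$. We call $\alpha$ *flexible* if $|X(\alpha)|\ge|\Gamma|/2$. Restrictions of flexible maps are flexible. So is the empty map, because $\Gamma$ is connected. Set

$$\varkappa=\frac{M^{n-1}}{40n^2\,343^n}.$$

**Proposition 3** *If $\alpha$ is flexible, $\operatorname{dom}\alpha\subset U\subset\Gamma$ and $|U|<\varkappa$, then $\alpha$ has a flexible extension to $U$.*

*Proof* We first show that every partial map $\alpha$ satisfies

$$|\partial X(\alpha)|\le|\operatorname{dom}\alpha|. \tag{5}$$

We may assume that $X=X(\alpha)$ is nonempty. Fix a configuration $\pi$ that extends $\alpha$, with end $a$. A *chain* is a sequence of distinct nodes $u_0=a,u_1,\dots,u_l$ outside $\operatorname{dom}\alpha$ such that $\pi(u_{i+1})$ is equal or adjacent to $u_i$. Reassigning $u_i\mapsto\pi(u_{i+1})$ for $i<l$ shows that $u_l\in X$.

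Conversely, let $\pi'$ extend $\alpha$ and have end $a'$. The map $\pi^{-1}\pi'$ is injective, fixes $\operatorname{dom}\alpha$, and omits the value $a$. Hence the orbit of $a$ under this map is a chain that stops at $a'$. So $X$ is the set of last nodes of chains.

Now let $w\in(X\cup\partial X)\setminus\{o\}$ and $\pi^{-1}(w)\notin\operatorname{dom}\alpha$. Take a chain whose last node is equal or adjacent to $w$. Then $\pi^{-1}(w)$ either lies on this chain or can be appended to it. Thus $\pi^{-1}$ maps $(X\cup\partial X)\setminus\{o\}$ injectively into $(X\setminus\{a\})\cup\operatorname{dom}\alpha$, and (5) follows.

It suffices to extend a flexible $\alpha$ to one more node $u\in U$. There are at most $2n+1$ possible values at $u$, and the corresponding sets of ends cover $X(\alpha)\setminus\{u\}$. Since $|\Gamma|\ge4$, some extension $\alpha'$ has

$$|X(\alpha')|\ge\frac{|\Gamma|/2-1}{2n+1}\ge\frac{|\Gamma|}{10n}.$$

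If $\alpha'$ were not flexible, the left side of (4) for $X(\alpha')$ would be at least $|\Gamma|^2/(20n)$. Proposition 2 would then give $|\partial X(\alpha')|\ge\varkappa$, contrary to (5). □

We now turn a configuration into a map on $D$. Let $h=1/(2M)$. The *cells* $Q_v=B(hv,h/2)$, $v\in\Lambda$, tile $Q=[-1/4,1/4]^n$.

Suppose that two different facets of a cell are marked as entry and exit. The *core* is the oriented segment or quarter circle that joins their centers and is orthogonal to both. Let $E$ be a coordinate plane parallel to the core. For $y$ in the cell, let $\hat y$ be a Euclidean nearest point of the core and let $t$ be the unit tangent at $\hat y$. Set

$$z=10(y-\hat y)/h,\qquad\theta=\max\{\|z_E\|_2,\|z-z_E\|\},$$

where $z_E$ is the component of $z$ in $E$. Note that $z_E\perp t$. Define

$$\Phi(t,z)=\begin{cases}(\theta-1)t+z,&0\le\theta\le1,\\(\theta-1)t+(2-\theta)z/\theta,&1\le\theta\le2,\\(3-\theta)t+(\theta-2)\mathbf 1,&2\le\theta\le3,\\ \mathbf 1,&\theta\ge3.\end{cases} \tag{6}$$

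The *tube map* of the cell is $\Phi(t,z)$ if $n\ge3$, and $\Phi(e_1,\det(t,z)e_2)$ if $n=2$. It equals $\mathbf 1$ on the unmarked facets, where $\theta\ge5$. On a marked facet we can take $\hat y$ to be its center, and $\theta=\|z\|$. The values there depend only on the facet and on the direction in which the core crosses it.

Let $\pi$ be a configuration with end $a$, and put $\pi^{-1}(o)=o-e_1$. We define $f:D\to[-1,1]^n$ by the following rules.

(a) Let $v\in\Gamma\setminus\{a\}$. If $\pi(v)=\pi^{-1}(v)$, then $f=\mathbf 1$ on $Q_v$. Otherwise $f$ is the tube map whose entry faces $\pi^{-1}(v)$ and whose exit faces $\pi(v)$.

(b) On the facet of $Q_a$ that faces $\pi^{-1}(a)$, $f$ takes the values of an entry facet. On the other facets $f=\mathbf 1$. Inside $Q_a$, $f$ is positively homogeneous of degree one in $y-ha$.

(c) On the *block* $B(hw,3h/2)$ of a positive obstacle $w$, $f=\mathbf 1$. On the block of a negative obstacle, $f$ is the piecewise affine function of $\|y-hw\|/h$ that equals $-\mathbf 1$ on $[0,1]$, $2e_1-\mathbf 1$ at $5/4$, and $\mathbf 1$ at $3/2$.

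(d) At the remaining points with $y_1\le-1/4$, set $z=10(0,y_2,\dots,y_n)/h$ and $\theta=\|z\|$. Then $f=\Phi(e_1,z)$ for $y_1\ge-3/8$, and
$$f=\min\{\theta-1,1\}e_1+z/\max\{\theta,1\}\quad\text{for }y_1\le-1/2.$$
In between, $f$ is affine in $y_1$.

(e) Everywhere else, $f=\mathbf 1$.

These rules agree on common boundaries. Indeed, the facet between adjacent nodes $u,v\in\Gamma$ is crossed by a core precisely when exactly one of the relations $\pi(u)=v$, $\pi(v)=u$ holds, and both cells then use the same direction. The blocks lie in $\|y\|<3/8$ and miss the set $\theta\le3$ in (d), because obstacles are at distance at least 2 from $o$.

The *field* of $\pi$ is $F=\operatorname{pr}(4f)$. Let $\mathcal F_\omega$ be the set of fields for the system $\omega$, and let $\mathcal F=\bigcup_\omega\mathcal F_\omega$.

For $x\in D$, fix a node $v(x)$ whose cell contains the projection of $x$ onto $Q$. We call $x$ *inner* if $B(x,2\varepsilon)$ meets $Q$. For $A\subset\Lambda$, let $U(A)$ be the set of nodes of $\Gamma$ within distance 2 of $A$, so that $|U(A)|\le5^n|A|$.

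**Proposition 4** *There is an absolute constant $L_0\ge2$ such that all fields are $(L_0/h)$-Lipschitz. If $h\ge4L_0\varepsilon$, the following hold for all $\omega$ and $x\in D$.*

(i) *If two configurations are defined and equal on $U(\{v(x)\})$, their fields coincide on $B(x,2\varepsilon)$ and pass some test at $x$.*

(ii) *If $x$ is not inner, all fields in $\mathcal F_\omega$ coincide on $B(x,2\varepsilon)$.*

(iii) *If $x$ is inner and $v(x)$ is an obstacle of sign $\sigma$, all fields in $\mathcal F_\omega$ equal $\sigma\mathbf 1$ on $B(x,2\varepsilon)$.*

(iv) *The fields in $\mathcal F$ take at most $8^n$ different values at $x$.*

*Proof* For a curved core and $\theta\le3$, the $E$-component of $y$ is at Euclidean distance at least $h/5$ from that of the center of the circle. The vectors $t$ and $z_E$ depend on two coordinates only, and $z/\theta$ is used only for $\theta\ge1$. Hence tube maps are $O(1/h)$-Lipschitz, independently of $n$. The same holds for the other rules. Since $f$ is continuous, this gives $L_0$.

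Next we show that

$$\forall y\notin Q_a\quad\exists\, i,\sigma:\qquad\sigma f_i(y)\ge1/4,\quad\sigma y_i\ge-1/2. \tag{7}$$

In cells and blocks it suffices to check $\|f\|\ge1/4$. In blocks, $\|f\|=1$.

In a tube with $\theta\le2$, the map is a combination of $t$ and $z/\theta$ with coefficients $\theta-1$ and $1-|\theta-1|$. Since $t\perp z_E$, its length in the norm that defines $\theta$ is at least $1/2$. Hence $\|f\|\ge2^{-3/2}$.

For $2\le\theta\le3$, the first argument of $\Phi$ has a zero coordinate and a coordinate of modulus at least $2^{-1/2}$. The former gives the bound when $\theta\ge9/4$. The latter gives it when $\theta\le9/4$, because $\frac34 2^{-1/2}-\frac14>\frac14$.

In (d) we have $f_1=\min\{\theta-1,1\}$. Take $(i,\sigma)=(1,-1)$ if $\theta\le1/2$, and $(1,1)$ if $\theta\ge3/2$ and $y_1\ge-1/2$. In all other cases $f-f_1e_1=\lambda z/\theta$ with $\lambda\ge1/2$, and we choose $i,\sigma$ with $\sigma z_i=\theta$. In (e), take $(1,1)$. This proves (7).

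Every cell $Q_u$ that meets $B(x,2\varepsilon)$ has $\|u-v(x)\|\le1$. For such $u\in\Gamma$, both $\pi(u)$ and $\pi^{-1}(u)$ are determined by the restriction of $\pi$ to $U(\{v(x)\})$. This gives the first claim in (i). Also $x\notin Q_a$, so (7) yields a test $(x,i,\sigma)$ with $\sigma F_i(x)=1$. On $B(x,2\varepsilon)$ we then have $\sigma F_i\ge1-2\varepsilon L_0/h\ge1/2$, so $F$ passes this test.

Assertion (ii) holds because $f$ does not depend on $\pi$ outside $Q$. For inner $x$, the inequality $h\ge8\varepsilon$ gives $B(x,2\varepsilon)\subset B(hv(x),h)$, and (iii) follows. Finally, the map in a cell of $\Gamma$ is determined by its entry and exit, either of which may be absent, and $x$ lies in at most $4^n$ possible blocks. Hence there are at most $(2n+1)^2+2\cdot4^n\le8^n$ values at $x$. □

For $\varepsilon\le1/(120L_0)$, we take $M$ to be the largest odd integer not exceeding $1/(8L_0\varepsilon)$. Then

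$$M\ge15,\qquad h\ge4L_0\varepsilon,\qquad M\ge1/(16L_0\varepsilon). \tag{8}$$

## 4 Lower Bounds

Fix a $(b,q)$-method. A state and a field determine the next state, so each finite sequence of fields, or *word*, leads from a given state to a definite state. For a test $j$, write $s\to_js'$ if some word of fields from $\mathcal F$, all passing $j$, leads from $s$ to $s'$. The empty word is allowed. Set

$$R(s,s')=\{v(x)\mid x\text{ is inner and }s\not\to_js'\text{ for some test }j\text{ at }x\}.$$

Informally, these are the places where the method knows that a test has been violated between $s$ and $s'$. The sets $R(s,s')$ do not depend on $\omega$. Put $W=3^n+4\cdot91^nb$.

**Proposition 5** *There is an obstacle system $\omega$ such that $|R(s,s')|<W$ whenever a word over $\mathcal F_\omega$ leads from $s$ to $s'$.*

*Proof* Call a node eligible if its distance from $o$ is at least 2. Give each eligible node a uniform random number from $[0,1]$ and a uniform random sign, all independent. Make the node an obstacle if its number exceeds those of all other eligible nodes within distance 3. This yields an obstacle system. An eligible node becomes an obstacle of a prescribed sign with probability at least $7^{-n}/2$. Such events are independent for nodes at mutual distances at least 7.

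Suppose that $|R(s,s')|\ge W$. A ball of radius 6 contains at most $13^n$ nodes, so we can choose $4\cdot7^nb$ eligible nodes of $R(s,s')$ at mutual distances at least 7. Each has the form $v(x)$, with $x$ inner and $s\not\to_js'$ for some test $j=(x,i,\sigma)$.

If one of these nodes becomes an obstacle of the corresponding sign $\sigma$, then all fields in $\mathcal F_\omega$ pass $j$ by Proposition 4 (iii). In that case no word over $\mathcal F_\omega$ leads from $s$ to $s'$. The probability that none of them does so is at most

$$(1-7^{-n}/2)^{4\cdot7^nb}\le e^{-2b}<4^{-b}.$$

There are at most $4^b$ pairs of states, so some $\omega$ works for all of them. □

We are ready to prove the principal result.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and*

$$b+q\le(c/\varepsilon)^{n-1}. \tag{9}$$

*Then for every $(b,q)$-method there are a test $j$ at a point $x$ and a sequence of $(1/\varepsilon)$-Lipschitz selections $G_k\in\mathcal F$ of $G^j$ such that $x^k=x$ for infinitely many $k$. In particular, no $(b,q)$-method attains accuracy $(\varepsilon,\delta)$ with $\delta<1/2$.*

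*Proof* Condition (9) implies $\varepsilon<c$, so (8) applies when $c$ is small. Since $n\ge2$, we have $40n^2\,343^n\,5^n(6W+4+q)\le C^{n-1}(b+q)$ with an absolute $C$. Hence, for small $c$,

$$5^n(6W+4+q)<\varkappa. \tag{10}$$

Take $\omega$ from Proposition 5. We first construct a run $s_0,s_1,\dots$ of the method on fields $F_1,F_2,\dots\in\mathcal F_\omega$.

Given $s_0,\dots,s_k$, let $\bar s_k$ be the earliest of these states that can be reached from $s_k$ by a word over $\mathcal F_\omega$. Set

$$A_k=R(s_0,s_k)\cup R(\bar s_k,s_k)\cup R(s_k,\bar s_k)\cup\{v(x(s_k)),\,v(x(\bar s_k))\}.$$

By Proposition 5, $|A_k|\le3W+2$. Along with the run we construct flexible maps $\alpha_k$ on $U(A_k)$. Let $\alpha_0$ be any flexible map on $U(A_0)$.

At step $k$, start from $\alpha_{k-1}$ and run the procedure of $s_{k-1}$. When it requests a value at $y$, extend the current partial map flexibly so that its domain includes $U(\{v(y)\})$. By Proposition 4 (i), all configurations that extend this map give the same value at $y$. Return that value.

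When the procedure stops, $s_k$ and $A_k$ are known. Extend the map flexibly once more, so that its domain includes $U(A_k)$. All these extensions exist by Proposition 3 and (10). Let $F_k$ be the field of any configuration that extends the resulting map, and let $\alpha_k$ be the restriction of this map to $U(A_k)$.

The field $F_k$ agrees with all the answers, so it leads from $s_{k-1}$ to $s_k$. For $k\ge1$, the configurations of $F_k$ and $F_{k+1}$ both extend $\alpha_k$.

Consider the finite directed graph of transitions under $\mathcal F_\omega$. The run enters its last strongly connected component at some time $k_0$. Thus $\bar s_l=\bar s:=s_{k_0}$ for all $l\ge k_0$. Choose $k'>k>k_0$ with $s_k=s_{k'}=:s$, and set $x=x(s)$. Since $v(x)\in A_k$, the field $F_k$ passes some test $j$ at $x$. Proposition 4 (i) and (ii) give the following property.

**(P)** Let $l\ge1$. Suppose that $\bar s_l=s$, or that one of the relations $s_0\to_js_l$, $\bar s_l\to_js_l$, $s_l\to_j\bar s_l$ fails. Then $F_l$ passes $j$ if and only if $F_{l+1}$ does.

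Indeed, in these cases either $x$ is not inner or $v(x)\in A_l$.

We claim that $s_0\to_js$. Suppose that $F_l$ passes $j$ and $s_0\not\to_js_l$. Then $s_0\not\to_js_{l-1}$. Hence $l-1\ge1$, and $F_{l-1}$ passes $j$ by **(P)**. If the claim were false, this descent could be started at $l=k$ and would never stop, which is absurd. The same descent, with $k_0$ in place of $0$, shows that $\bar s\to_js$.

Next we find a nonempty word of fields passing $j$ that leads from $s$ to $s$. There are three cases.

- If $s\ne\bar s$ and $s\to_j\bar s$, join the words from $s$ to $\bar s$ and from $\bar s$ to $s$.
- If $s=\bar s$, then **(P)** shows that all $F_l$ with $l\ge k$ pass $j$. Take the word $F_{k+1},\dots,F_{k'}$.
- Let $s\not\to_j\bar s$. If $l\ge k$, $F_l$ passes $j$ and $s_l\not\to_j\bar s$, then $F_{l+1}$ passes $j$ by **(P)**, and therefore $s_{l+1}\not\to_j\bar s$. By induction all $F_l$ with $l\ge k$ pass $j$, and we again take $F_{k+1},\dots,F_{k'}$.

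Let $\{G_k\}$ consist of a word that realizes $s_0\to_js$, followed by infinitely many copies of the word from $s$ to $s$. All its members pass $j$, and $x^k=x$ infinitely often. The last assertion follows from Proposition 1. □

The sequence in Theorem 1 is *error-free*, meaning that $G_k(y)\subset G(y)$ for all $k$ and $y$. For such data it makes sense to ask for a guarantee after a fixed number of steps.

**Corollary 1** *Let $\delta<1/2$. Suppose that the iterate $x^T$ of a scheduled $(b,q)$-method is an $(\varepsilon,\delta)$-solution for all error-free data satisfying **(A1)**. Then*

$$2b+q+\lceil\log_2T\rceil>(c/\varepsilon)^{n-1}.$$

*Proof* Restart the method every $T$ steps and always output the result of the last completed cycle. It is enough to store a counter modulo $T$ and two states. This gives a $(2b+\lceil\log_2T\rceil,q)$-method whose iterates on error-free data are $(\varepsilon,\delta)$-solutions for all $k\ge T$. Apply Theorem 1. □

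*Remark 1* The value $G_k(y)$ in Theorem 1 is a legitimate answer for $G^j$ itself. Hence Theorem 1 and Corollary 1 also cover stationary GVIs, for methods that must work with an arbitrary choice of $g\in G(y)$ at each evaluation. They cover Kakutani fixed points under the same kind of access as well. Indeed, $y\mapsto\operatorname{pr}(y-G^j(y))$ is a Lipschitz K-mapping of $D$ into itself, and its value at $x$ is at distance at least $1/2$ from $x$.

Abrupt changes of the data are not essential for the lower bound.

**Theorem 2** *Let $n\ge2$, $0<\eta\le1$ and $b+q/\eta\le\bigl(c/(26\varepsilon)\bigr)^{n-1}$. Then for every $(b,q)$-method there are a test $j$ at a point $x$ and $(2/\varepsilon)$-Lipschitz selections $G_k$ of $G^j$ such that $x^k=x$ for infinitely many $k$ and*

$$\|G_{k+1}(y)-G_k(y)\|\le\eta\quad\forall k,\ \forall y\in D.$$

*Proof* Put $m=\lceil2/\eta\rceil$, and equip $\mathbb N\times D$ with the metric

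$$d\bigl((k,y),(k',y')\bigr)=\eta|k-k'|+(2/\varepsilon)\|y-y'\|.$$

We define an auxiliary method for data from $\mathcal F$. One of its steps, with field $F$, simulates $2m$ steps of the given method.

Let $I$ be the list of triples $(k',y',g')$ of step, point and answer from the last $m$ simulated steps of the previous auxiliary step. Initially $I$ is empty. A request at $(k,y)$ receives the answer

$$\varphi(k,y)=\max\Bigl\{\max_I(g'-d\,\mathbf 1),\ \min\bigl\{F(y),\ \min_I(g'+d\,\mathbf 1)\bigr\}\Bigr\}.$$

Here $d$ is the distance from $(k,y)$ to $(k',y')$, the operations are coordinatewise, and terms with empty $I$ are omitted.

The map $\varphi$ is 1-Lipschitz with respect to $d$ and has values in $[-1,1]^n$. During the last $m$ simulated steps we have $d>2$, so $\varphi(k,y)=F(y)$. Hence the answers in $I$ are values of the previous field. They are therefore 1-Lipschitz with respect to $d$, and $\varphi$ reproduces them. It follows that any two answers at most $m$ steps apart are values of the same $\varphi$. For all other pairs, $d\ge2$. So the whole record of answers is 1-Lipschitz.

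The auxiliary method stores the state of the given method before the last $m$ simulated steps, together with the answers in these steps. This determines $I$ and the current iterate, which it outputs. By Proposition 4 (iv), it is a $(b',q')$-method with $b'=b+3nqm+1$ and $q'=2qm$. We have

$$b'+q'\le13n(b+q/\eta)\le(c/\varepsilon)^{n-1}.$$

Theorem 1 gives a test $j=(x,i,\sigma)$ and a sequence of fields passing it, on which the simulated iterates return to $x$ infinitely often. Since the function $\beta$ in (3) is $(2/\varepsilon)$-Lipschitz, the formula for $\varphi$ shows that each answer $g$ at $y$ satisfies $\sigma g_i\ge\beta(y)$.

A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space [17]. Extend each coordinate of the record to $\mathbb N\times D$, truncate it to $[-1,1]$, and replace $\sigma g_i$ by $\max\{\sigma g_i,\beta(y)\}$. These operations preserve the recorded answers and the Lipschitz bound. The resulting function of $(k,y)$ is the required $G_k(y)$. □

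## 5 Methods Attaining the Bounds

In this section $\varepsilon,\delta\in(0,1/2)$, and we set

$$H=\lfloor(34/\varepsilon)^{n-1}\rfloor,\qquad\ell=n^2\log_2\frac1{\varepsilon\delta}.$$

We use vector labels as in Eaves [18]. Let $p$ be the least integer with $2^{1-p}\le\varepsilon$, and let $Z$ be the uniform grid in $D$ with step $2^{1-p}$. Take the standard triangulation, which divides each grid cube into $n!$ simplices. The *label* of a vertex is an answer at this vertex, rounded with error at most $\delta/8$ to a fixed subset of $[-1,1]^n$ with $J\le(9/\delta)^n$ elements.

A labelled simplex is *accepted* if some convex combination $(\bar y,\bar g)$ of its pairs (vertex, label) satisfies $r(\bar y,\bar g)\le\delta/2$. We fix one such $\bar y$ as its *output*. A labelled simplex can be stored in $O(\ell)$ bits.

**Proposition 6** (i) *Under **(A1)**–**(A2)** there is a $k_1$ such that the output of every accepted simplex whose labels were obtained at steps $k\ge k_1$ is an $(\varepsilon,\delta)$-solution. For error-free data, $k_1=1$.*

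(ii) *There is a deterministic search that finds an accepted simplex for every labelling of $Z$. It inspects at most $H$ vertices, each of them once.*

*Proof* Since $Z$ is finite, **(A2)** gives $G_k(y)\subset G(y)+B(0,\delta/8)$ for all $y\in Z$ and all large $k$. Then $\bar g$ is within $\delta/4$ of $\operatorname{conv}G(D\cap B(\bar y,\varepsilon))$, which proves (i).

Let $\tilde g$ be the piecewise affine interpolant of a labelling. By Brouwer's theorem, $y\mapsto\operatorname{pr}(y-\tilde g(y))$ has a fixed point. Any simplex containing this point is accepted.

We now use bisection, in the spirit of [4, 5]. Maintain a grid box $\Omega$, initially $D$, such that every labelling consistent with the known labels has an accepted simplex in $\Omega$. Inspect the unlabelled vertices of a middle section of $\Omega$. One of the two halves inherits the property. Otherwise the two offending labellings, which agree on the section, could be glued into an offending labelling for $\Omega$.

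Halve the coordinates in turn until one grid cube remains, and inspect its unlabelled vertices. This cube contains an accepted simplex. Since $2^p<4/\varepsilon$, the number of inspected vertices is at most

$$n\sum_{l=1}^{p}(2^l+1)^{n-1}+2^n\le2n(8/\varepsilon)^{n-1}+2^n\le(34/\varepsilon)^{n-1}.\qquad\square$$

Each of the three resources in Corollary 1 can carry the exponential cost alone.

**Theorem 3** *Accuracy $(\varepsilon,\delta)$ is attained by*

(i) *an $(O(\ell),H)$-method, with $T=1$;*

(ii) *an $(O(nH\log(1/\delta)),1)$-method, with $T=H$;*

(iii) *a scheduled $(O(\ell),1)$-method, with $\log_2T=O(nH\log(1/\delta))$.*

*In each case, on error-free data, $x^k$ is an $(\varepsilon,\delta)$-solution for all $k\ge T$.*

*Proof* Each method repeats the search of Proposition 6 (ii) forever and keeps the output of the last completed search. No vertex is inspected twice in one search, so its labels may come from different $G_k$. By Proposition 6 (i), we only have to implement one search in at most $T$ steps. Represent the search by a tree of depth at most $H$ with $J$ branches at each internal node.

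For (i), perform the whole search within one step. For (ii), make one evaluation per step and store the current node of the tree.

For (iii), list the internal nodes as $\nu_1,\dots,\nu_T$ in depth-first order, with parents before children. Then $T\le J^H$. At step $k$ of a cycle, evaluate and move to a child if the search is at $\nu_k$, and otherwise wait.

Before step $k>1$, an unfinished search is at a node of index at least $k$ whose parent has index less than $k$. Subtrees occupy intervals of the list, so this parent is an ancestor of $\nu_k$. Given $k$, the current node is therefore determined by the depth of its parent and the last label. These take $O(\log H+\log J)=O(\ell)$ bits. □

Together with Theorem 1 and Corollary 1, this determines the order of the required resources. For fixed $n$ and $\delta$ and for $\varepsilon\to0$, the least value of $b+q$ is $\Theta(\varepsilon^{1-n})$. For scheduled methods on error-free data, the same is true of $b+q+\log_2T$.

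It remains to see which features of the problem cause the exponential cost.

**Theorem 4** *Assume **(A1)**–**(A2)**. In each of the following cases there is a method with fixed rules, $O(\ell)$ bits and one evaluation per step, whose iterates are $(\varepsilon,\delta)$-solutions for all large $k$.*

(i) *$G$ is single-valued, or all answers are values of one selection of $G$ that does not depend on $k$.*

(ii) *$G$ is monotone.*

(iii) *The method may use random choices, and the answers are values of selections of $G_1,G_2,\dots$ fixed in advance. Here the conclusion holds with probability one.*

*Proof* (i) Run through all simplices cyclically, label the vertices of each, and keep the output of the last accepted one. At each $y\in Z$ the answers converge to some vector $g(y)$. Let $\tilde g$ interpolate these vectors. Some simplex contains a point $\bar y$ with $r(\bar y,\tilde g(\bar y))=0$. Its labels are eventually within $\delta/4$ of their limiting answers, so it is accepted in every late cycle. Apply Proposition 6 (i).

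(ii) Put $\mu=\min\{\varepsilon,\delta/2\}$ and $\lambda=\mu^3/(13n)$. The GVI with the K-mapping $y\mapsto G(y)+\mu y$ on the compact set $D$ has a solution $x^*$ [2, Proposition 2]. Let $g^*\in G(x^*)$ be the corresponding element. Then

$$x^*=\operatorname{pr}\bigl(x^*-\lambda(g^*+\mu x^*)\bigr),\qquad r(x^*,g^*)\le\mu.$$

Given $g^k\in G_k(x^{k-1})$, obtain $x^k$ by rounding $\operatorname{pr}(x^{k-1}-\lambda(g^k+\mu x^{k-1}))$ to a fixed finite grid in $D$, with error at most $\lambda^2$. This takes $O(n\log(n/\mu))=O(\ell)$ bits. By **(A2)**, the distance from $g^k$ to $G(x^{k-1})$ tends to zero. Monotonicity and nonexpansiveness of the projection give

$$\|x^k-x^*\|_2^2\le(1-2\lambda\mu)\|x^{k-1}-x^*\|_2^2+9n\lambda^2+4n\lambda^2+o(1),$$

where the term $4n\lambda^2$ accounts for rounding. Hence $\limsup\|x^k-x^*\|_2^2\le\mu^2/2$. For large $k$ we obtain $\|x^k-x^*\|\le\mu\le\varepsilon$ and $r(x^k,g^*)\le2\mu\le\delta$.

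(iii) Use cycles of $|Z|$ steps, and assign one step of the cycle to each vertex in a fixed order. Each cycle then defines a labelling of $Z$ that does not depend on the random choices, and this labelling has an accepted simplex.

At the start of a cycle, choose a simplex uniformly at random. Store only its labels, and update the output if it is accepted. The cycles succeed independently, with probabilities bounded away from zero. Almost surely infinitely many of them succeed, and Proposition 6 (i) completes the proof. □
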